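\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\conv}{\operatorname{conv}}

\title{Pool-based Active Learning Attains the Lossy Compression Limit:\\
Label Complexity of Typical Linear Labelings on Arbitrary Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viewing pool-based active learning (AL) as lossy compression gives lower bounds on label complexity.
This paper proves a matching achievability theorem for linear classifiers.
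Fix the dimension $d$ and take any pool of $m$ points in general position in $\R^d$.
The pool has $\Theta(m^d)$ linear labelings.
We show that all but a vanishing fraction of them can be identified with $(1+o(1))\,d\log_2 m$ label queries, all made inside the pool.
If a fraction $D\ge 1/m$ of errors is allowed, the label complexity is $(1+o(1))\,d\log_2(1/D)$.
Thus, to first order, a learner that can only ask for pool labels does as well as an encoder that knows the target and may send arbitrary bits.
The bounds are uniform over pools, including those on which some targets require all $m$ labels.
They also determine the optimal exponent of the generalization error under every distribution that gives no mass to hyperplanes, for a target spanned by random data points.
The proof rests on a structure theorem: on every such pool, most linear labelings are described by a few coordinate systems in which a label query is nearly a comparison of one coordinate with a threshold.
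\end{abstract}

\section{Introduction}
\label{sec:intro}

In pool-based active learning (AL), a learner sees a finite set of unlabeled instances and pays for each label that it requests.
The central quantity is the label complexity, the number of requests needed to reach a given error.
A binary label carries at most one bit, so the label complexity is at least the number of bits needed to describe the target to that error \cite{kulkarni1993}.
Sugiyama and Uchida \cite{sugiyama2026} recently developed the analogy with compression for finite pools, and derived lower bounds from finite blocklength rate-distortion theory \cite{kostina2012,kostina2016}.
In source coding, such lower bounds come with codes that attain them.
The corresponding question for pool-based AL is whether a selection strategy can attain the compression limit.

There is a well-known reason to expect a negative answer.
An encoder may send any function of the target, whereas a learner may only ask about the instances that happen to be in its pool.
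For $m$ points on a circle, a linear labeling is described by $2\log_2 m$ bits, yet some labelings require $m$ queries \cite{dasgupta2004}.
Positive results therefore assume a regular distribution \cite{freund1997,friedman2009,balcan2013} or allow additional kinds of queries \cite{kane2017,hopkins2020}.
Even then, their guarantees exceed the compression limit by constant or larger factors.

In this paper, we show that for linear classifiers this obstruction affects only a vanishing fraction of the targets, whatever the geometry of the pool.
For the remaining targets, the restriction to pool labels costs nothing to first order.

Our first contribution is a structure theorem for the linear labelings of an arbitrary pool in general position.
After a small fraction is removed, the labelings split into a few classes, which we call charts.
The number of charts does not depend on the pool or its size.
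Within a chart, a labeling has $d$ integer coordinates, and at every scale suitable pool labels behave almost like threshold queries on these coordinates.

Our second contribution is a coding theorem for pool-based AL.
For a uniformly random linear labeling, distortion $D$ and any fixed excess probability, both the label complexity and the optimal codelength equal
\[
(1+o(1))\;d\,\log_2\min\{m,1/D\}.
\]
For exact learning, this says that the counting bound is achievable for almost all labelings.
For learning from a distribution, it says that the optimal error after $n$ labels is $2^{-(1+o(1))n/d}$ when the target is spanned by $d$ random data points.
No density or smoothness is assumed.

The results concern noiseless labels and fixed dimension.
The leading constant is exact, but we make no attempt to control how the lower-order terms depend on $d$.

\section{Preliminary}
\label{sec:prelim}

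\subsection{Pools and Linear Labelings}

Fix $d\ge2$; the case $d=1$ is ordinary binary search.
A \emph{pool} is a set $U\subset\R^d$ of $m>d$ points.
Our only assumption on it is \emph{general position}: no hyperplane contains $d+1$ of its points.
Let $\cH(U)\subseteq\{\pm1\}^U$ be the set of labelings induced by oriented affine hyperplanes that avoid $U$.
Then $|\cH(U)|=\Theta(m^d)$.
We write $\Delta(g,h)$ for the number of pool points on which $g$ and $h$ differ.

The points may be feature vectors.
For example, the setting covers polynomial threshold functions of fixed degree, with $d$ the number of nonconstant monomials.

\subsection{Pool-based AL}

The target $H$ is uniform on $\cH(U)$.
A learner knows $U$, may use randomness, adaptively queries $H$ at up to $n$ points of $U$, and outputs a labeling $\widehat H$.

\begin{definition}
For $D\in[0,1]$ and $\epsilon\in(0,1)$, the label complexity $n^*(U,D,\epsilon)$ is the least $n$ for which some learner satisfies $\mathbb{P}[\Delta(H,\widehat H)>Dm]\le\epsilon$.
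\end{definition}

This is the excess distortion criterion used in \cite{sugiyama2026}.
We optimize the learning rule together with the selection strategy, and the selection strategy sees only the labels that it has requested.

\subsection{Fixed-Length Lossy Compression}

Let $M^*(U,D,\epsilon)$ be the least number of Hamming balls of radius $Dm$ that cover a fraction $1-\epsilon$ of $\cH(U)$.
This is the minimum code size for the source $H$ in the sense of \cite{kostina2012}.
A learner with its best random string fixed has at most $2^n$ possible outputs, so
\begin{equation}
\log_2 M^*(U,D,\epsilon)\le n^*(U,D,\epsilon).
\label{eq:trivial}
\end{equation}

\textbf{Problem.}
For general hypothesis classes, \eqref{eq:trivial} is exponentially loose even under the uniform prior.
If the target is positive on one unknown point of the pool and $D=0$, the left side is at most $\log_2 m$ and the right side is $\Omega(m)$.
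Linear classifiers contain this class when the pool is in convex position.
To reverse \eqref{eq:trivial}, we must show that such configurations are rare on every pool, and that almost every query can be made to yield almost a full bit.

\section{Proposed Coordinate System}
\label{sec:charts}

\subsection{Idea of the Construction}

The coefficients of a hyperplane are poor coordinates for this purpose, because a pool can be clustered at arbitrarily many scales.
We use counts instead.
Take $d$ small groups $F_1,\dots,F_d$ of $b$ pool points each, and consider the hyperplanes through one point of every group.
Record how many points of each group lie below such a hyperplane.
If the groups are well separated, every vector in $\{0,\dots,b-1\}^d$ occurs exactly once.
This is the generalized ham-sandwich theorem \cite{barany2008,steiger2010}.

Increasing the $j$-th count by one changes one label in $F_j$.
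It can also exchange points of another group $F_i$, but only by passing through a hyperplane that contains two points of $F_i$ and cuts $F_j$.
If the groups come from a partition with low crossing number \cite{matousek1992}, there are few such hyperplanes.
Hence the labels of $F_i$ depend only weakly on the other coordinates, on average.
A maximal inequality turns this average into a bound that holds at all scales around most grid points.

\subsection{Correspondence Between Labelings and Grid Points}

Throughout, $\|\cdot\|$ is the maximum norm.

\begin{definition}
\label{def:chart}
An \emph{$(\eta,K)$-chart} is a set $\cC\subseteq\cH(U)$ together with
a sign $\sigma$,
disjoint sets $F_1,\dots,F_d\subseteq U$ of a common size $b$,
a map $r:\cC\to\{0,\dots,b-1\}^d$,
and, for each $g\in\cC$ and each $i$, a numbering of $F_i$ by ranks $0,\dots,b-1$, called the \emph{$g$-order}.
For all $g,h\in\cC$, with $\rho=\|r(g)-r(h)\|$, we require:
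\begin{itemize}
\item[(C1)] $\Delta(g,h)\le K\rho$.
\item[(C2)] For each $i$, the label under $h$ of the point of $F_i$ with rank $\tau$ in the $g$-order is $\sigma$ if $\tau<r_i(h)$ and $-\sigma$ otherwise, apart from at most $\eta\rho+1$ \emph{exceptional} ranks.
\end{itemize}
\end{definition}

Condition (C2) says that an approximation $g$ of the target sorts each $F_i$ so that the target is nearly a threshold.
The error is a small fraction of the current uncertainty $\rho$.
The following theorem shows that a few charts cover most labelings of any pool.
The proof is in Appendix~\ref{app:charts}.

\begin{theorem}
\label{thm:charts}
There is a constant $a=a(d)\ge1$ with the following property.
Let $\eta\in(0,1/2]$ and $K=\lceil\eta^{-a}\rceil$.
Every pool $U$ in general position with $m\ge K$ has at most $K$ disjoint $(\eta,K)$-charts whose union $\cG$ satisfies $|\cG|\ge(1-\eta)|\cH(U)|$.
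\end{theorem}

\subsection{Additional Notation}

By (C1), $r$ is injective.
By (C2) with $g=h$, the number of points of $F_i$ that $h$ labels $\sigma$ is within one of $r_i(h)$.
Thus, for any $y\in\{\pm1\}^U$, the members of a chart within Hamming distance $S$ of $y$ have coordinates in a cube of side $2S+2$.
In particular,
\begin{equation}
|\{h\in\cG:\Delta(h,y)\le S\}|\le K(2S+3)^d.
\label{eq:ball}
\end{equation}
For $u>0$, fix a maximal set $\cN(u)\subseteq\cG$ with pairwise Hamming distances greater than $u$.
Every member of $\cG$ is within distance $u$ of $\cN(u)$.
Two members of $\cN(u)$ in the same chart have coordinates more than $u/K$ apart, so for $S\ge u\ge1/10$,
\begin{equation}
|\{h\in\cN(u):\Delta(h,y)\le S\}|=O\big(K^{d+1}(S/u)^d\big).
\label{eq:net}
\end{equation}
Implicit constants depend only on $d$, and on $\epsilon$ where it appears.
Finally, let
\[
\ell=\log_2\min\{m,1/D\}.
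\]
This quantity plays the role of the blocklength.

\section{Theoretical Analysis}
\label{sec:analysis}

\subsection{Definition of Key Procedures}
\label{sec:procedures}

If the chart of the target were known, (C2) would allow binary search in each coordinate.
Running this search in every chart would multiply the cost by $K$.
We avoid that loss by dividing the search into many more than $K$ phases and checking progress after each one.
A wrong chart then either makes progress as well or is discarded after wasting one phase.

\textbf{Parameters.}
Assume that $\ell$ is large.
Put $c=1/(a(12d+18))$ and $\eta=\ell^{-c}$, and take $K$ and the charts from Theorem~\ref{thm:charts}.
This is possible because $m\ge2^\ell\ge K$.
Set
\[
L=K^2,\qquad \Lambda=K^{6d+6},\qquad k=\lfloor\tfrac12\log_2(1/\eta)\rfloor,\qquad \nu=\lceil 8/c\rceil,\qquad T=\frac{\ell+\log_2 10}{L}.
\]
Then $L\Lambda\le\sqrt\ell\le T$, $k=\Theta(\log\ell)$ and $\nu=O(1)$.
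The scales are $u_j=m2^{-jT}$ and $s_j=K^3u_j$ for $0\le j\le L$.
Note that $u_L=\max\{Dm,1\}/10$.

\textbf{Trial.}
A trial takes a chart, an anchor $g$ in it, a coordinate $i$ and a radius $\rho=2^kw$, with $w$ a positive integer.
To \emph{read} an integer $\tau$ means to query the point of $F_i$ with rank $\tau$ in the $g$-order.
If $\tau<0$ or $\tau\ge b$, the reading is $\sigma$ or $-\sigma$ respectively, and no query is made.
\begin{enumerate}
\item Split $[r_i(g)-\rho,\,r_i(g)+\rho)$ into $2^{k+1}$ consecutive bins of $w$ integers, and draw one integer uniformly from each bin.
\item Treat the readings of these integers as a run of $\sigma$ followed by a run of $-\sigma$. Find the length $E$ of the first run by binary search, with at most $k+2$ readings. Put $t=r_i(g)-\rho+Ew$.
\item Read $\nu$ independent uniform integers from $[t-2w,t-w)$ and $\nu$ from $[t+w,t+2w)$. \emph{Accept} $t$ if the former all read $\sigma$ and the latter all read $-\sigma$. Otherwise \emph{reject}.
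\end{enumerate}

\textbf{Search.}
The search of phase $j$ takes a chart $\cC$ and a center $y$.
It picks an anchor $g\in\cC$ with $\Delta(g,y)\le5u_{j-1}$, and lets $\rho$ be the least power of two with $\rho\ge10u_{j-1}+2$.
While $w=\rho/2^k\ge s_j$, it performs the following \emph{round}.
For each $i$, it repeats trials until some $t_i$ is accepted.
It then picks a new anchor $g\in\cC$ with $\|r(g)-(t_1,\dots,t_d)\|\le2w$ and replaces $\rho$ by $4w$.

Anchors are picked by a fixed rule.
The search \emph{aborts} if a required anchor does not exist, if $\nu$ consecutive trials reject, or if more than $T/k^2$ trials reject in total.
We say that it \emph{locates} $H\in\cC$ if it does not abort and its last anchor satisfies $\|r(g)-r(H)\|\le2^ks_j$.

\textbf{Learner.}
List the charts in any order, and start from any $y\in\cN(u_0)$.
Phase $j=1,\dots,L$ is as follows.
\begin{enumerate}
\item Run the search of phase $j$ from $y$ in the first chart of the list. Whether or not it aborts, let $Y$ consist of the members of $\cN(u_j)$ that are within distance $6u_{j-1}$ of $y$ and agree with all labels that this search queried.
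\item If $|Y|>\Lambda$, remove the chart from the list for good and return to step 1.
\item While two members of $Y$ are more than $4u_j$ apart, hold a \emph{duel}: query $\lceil24\ln\ell\rceil$ independent uniform points on which they differ, and delete the member that agrees with fewer answers, breaking ties arbitrarily.
\item Let the new center $y$ be any remaining member of $Y$.
\end{enumerate}
The output is the last center.
If the list or $Y$ is ever empty, the learner stops and outputs any member of $\cH(U)$.

\subsection{Characterization of Label Complexity}

Our main theorem states that the two sides of \eqref{eq:trivial} agree to first order, uniformly over pools.
The proof is in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Fix $d\ge2$ and $\epsilon\in(0,1)$.
For every pool $U\subset\R^d$ in general position and every $D\in[0,1]$ with $\ell\ge\ell_0(d,\epsilon)$,
\begin{equation}
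d\ell-O(1)\;\le\;\log_2M^*(U,D,\epsilon)\;\le\;n^*(U,D,\epsilon)\;\le\;d\ell+O\Big(\frac{\ell}{\log\ell}\Big).
\label{eq:main}
\end{equation}
The learner of Section~\ref{sec:procedures} attains the upper bound with excess probability $O(\ell^{-c})$, and its output belongs to $\cH(U)$.
\end{theorem}

The leading term does not depend on $\epsilon$, so the theorem includes a strong converse.
The optimal success probability passes from near zero to near one as the budget crosses $d\ell$.

For $D=0$, the learner can also be made deterministic and never wrong.
The proof is in Appendix~\ref{app:exact}.

\begin{corollary}
\label{cor:exact}
For every pool $U\subset\R^d$ in general position, there is a deterministic strategy that queries only points of $U$ and identifies every $h\in\cH(U)$.
For all but a fraction $O((\log m)^{-c})$ of the labelings, it uses at most
$\big(1+O(1/\log\log m)\big)\log_2|\cH(U)|$ queries.
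\end{corollary}

\textbf{Interpretation of the Exceptional Fraction.}
An exceptional fraction that is polynomial in $1/\log m$ cannot be avoided.
Take $m$ points on a circle and a deterministic strategy, and answer its first $n\le m/2$ queries negatively.
The unqueried points form at most $n$ arcs, which contain at least $(m-n)^2/(2n)$ nonempty subarcs.
Each subarc is the positive set of a linear labeling consistent with the answers.
So a fraction $\Omega(1/n)$ of the labelings is still unidentified after $n$ queries.

\subsection{Characterization of Generalization Error}

Let $\mu$ be any distribution on $\R^d$ that gives zero mass to every hyperplane.
It may be singular, for example supported on a curve or a fractal.
The population analogue of a uniform labeling is the classifier $H^*$ whose boundary passes through $d$ independent draws from $\mu$, with a uniformly random orientation.
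The pool consists of $m$ further independent draws.
The proof of the following theorem is in Appendix~\ref{app:gen}.

\begin{theorem}
\label{thm:gen}
Fix $d\ge2$ and $\epsilon\in(0,1)$. The following hold for $0<D\le D_0(d,\epsilon)$, uniformly in $\mu$.
\begin{itemize}
\item[(i)] If $m\ge D^{-(d+2)}$, a learner that does not know $\mu$ can use $\big(1+O(1/\log\log(1/D))\big)\,d\log_2(1/D)$ labels and output a linear classifier $\widehat H$ with $\mathbb{P}[\mu(\widehat H\ne H^*)>D]\le\epsilon$.
\item[(ii)] Every learner with this error guarantee needs $d\log_2(1/D)-O(1)$ labels, for any pool size and even if it knows $\mu$.
\end{itemize}
\end{theorem}

Thus the error can be halved with every $d+o(1)$ labels and no faster.
The exponent is the same for all such distributions.

\section{Related Work}

Dasgupta \cite{dasgupta2004} studied exact learning on a finite pool.
He gave the worst-case lower bound quoted above, and showed that greedy splitting is within a logarithmic factor of the best average cost under a prior.
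Later competitive guarantees \cite{price2023} likewise compare a learner with the optimum without evaluating the optimum.
Hanneke and Yang \cite{hanneke2015} describe the worst case over targets and distributions through the star number, which is infinite for linear classifiers when $d\ge2$.

Label complexity logarithmic in $1/D$ is known for uniform and log-concave distributions \cite{freund1997,balcan2013}, for smooth problems \cite{friedman2009}, and under geometric conditions on the available queries \cite{nowak2011}.
Balcan, Hanneke and Vaughan \cite{balcan2010} showed that allowing target-dependent constants changes the worst-case picture substantially.
Comparison queries \cite{kane2017} and synthesized queries \cite{hopkins2020} remove the obstruction by enlarging the set of questions.
In particular, \cite{hopkins2020} learns every labeling of every pool with $O(d\log^2d\log m)$ synthesized queries.
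The gap between pools and synthesized queries is examined in \cite{wang2026,sharma2026}.
To our knowledge, Theorem~\ref{thm:main} is the first result for $d\ge2$ that attains the information bound, with its constant, on arbitrary pools in general position using pool labels alone.

Several ingredients of the proof are classical.
The rank coordinates come from \cite{barany2008,steiger2010}, and the partitions from Matou\v{s}ek \cite{matousek1992}.
The separation statement in Lemma~\ref{lem:blocks} is a form of the same-type lemma \cite{barany1998}.
Lemma~\ref{lem:lip} is a discrete version of the pointwise maximal inequality for Sobolev functions \cite{hajlasz1996}.
Elimination by duels is standard and appears, for example, in \cite{price2023}.
The new steps are the variation bound in rank coordinates, the charts built from it, and the method of switching between charts.

\section{Conclusion and Future Work}

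We showed that pool-based AL of typical linear labelings attains the lossy compression limit on every pool in general position.
This supplies, for linear classifiers, an achievability theorem for the correspondence between data selection and compression.

\textbf{Future Work:}
Three questions remain open.
(i) Our redundancy $O(\ell/\log\ell)$ is unlikely to be the true second-order term.
(ii) The constants grow rapidly with $d$, and we do not know whether $\mathrm{poly}(d)\log m$ labels suffice for all $m$.
(iii) With random label noise, the natural conjecture is $d\ell$ divided by the capacity of the noise channel. Our proof does not give this.

\section*{Impact Statement}

This work is theoretical, and we see no specific societal risk arising from it.

\appendix

\section{Proof of Section~\ref{sec:charts}}
\label{app:charts}

Put $\gamma=c_0\eta^8$, where $c_0=c_0(d)>0$ is sufficiently small.
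By taking $a$ large, we may assume that $m\ge\gamma^{-2d-2}$.

\subsection{Labelings and Vertices}
\label{app:vertices}

Choose the last coordinate axis so that it is not parallel to any hyperplane spanned by $U$.
Write $x=(\bar x,x_d)$ with $\bar x\in\R^{d-1}$, and $\bar F=\{\bar x:x\in F\}$.
The projections of any $d$ pool points are then affinely independent.
A nonvertical hyperplane is the graph of an affine function $f:\R^{d-1}\to\R$, and these functions form a copy of $\R^d$.
A point $x$ is \emph{below}, \emph{on} or \emph{above} $f$ as $x_d-f(\bar x)$ is negative, zero or positive.
We say that $f$ \emph{cuts} a set that has points both below and above $f$.

The conditions $f(\bar x)=x_d$ for $x\in U$ form a simple arrangement of $m$ hyperplanes in the space of affine functions.
It has $\binom md$ vertices, which are the functions through $d$ pool points, and $\sum_{i\le d}\binom mi$ cells.
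A cell and a sign $\sigma$ define the labeling that is $\sigma$ below and $-\sigma$ above.
Every member of $\cH(U)$ arises in this way, from at most one cell for each sign.

Under a generic linear objective, each vertex $f$ is the unique minimum of the closure of exactly one cell.
Let $h_{f,\sigma}$ be the labeling defined by that cell and $\sigma$.
It is $\sigma$ on the points below $f$ and $-\sigma$ on the points above $f$.
We have $|\cH(U)|\ge\binom md$, and all but $O(m^{d-1})$ labelings are of the form $h_{f,\sigma}$.

\subsection{Choice of the Groups}

We use the partition theorem of \cite{matousek1992}.
For $m$ points in $\R^e$ and an integer $2\le s<m$, it gives a partition into classes with sizes in $[s,2s)$, each contained in a relatively open simplex, such that every hyperplane crosses $O((m/s)^{1-1/e})$ of the simplices.
Here a hyperplane \emph{crosses} a set if it meets the set without containing it.
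For $e=1$, consecutive intervals have this property.
Intersecting with a large open box if necessary, we may take the enclosing sets to be bounded relatively open polytopes with $O(1)$ vertices.

Consider a tuple $(F_1,\dots,F_d)$ of $b$-element subsets of $U$.
Call it \emph{separated} if any points $z_i\in\conv\bar F_i$, $1\le i\le d$, are affinely independent.
This forces the sets to be disjoint.
For $i\ne j$, let $N_{ij}$ be the number of vertices that cut $F_j$ and whose $d$ defining points consist of two points of $F_i$ and one point of each $F_l$ with $l\notin\{i,j\}$.
Call the tuple \emph{regular} if it is separated and $N_{ij}\le\sqrt\gamma\,b^d$ for all $i\ne j$.

\begin{lemma}
\label{lem:blocks}
There are disjoint blocks in $U$, each of size $b=\lfloor\gamma^{2d+1}m\rfloor$, such that all but a fraction $O(\sqrt\gamma)$ of $U^d$ lies in the products $F_1\times\dots\times F_d$ of regular tuples of blocks.
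\end{lemma}

\begin{proof}
Apply the partition theorem with $s=\lfloor\gamma^dm\rfloor$ to $U$ and to $\bar U$.
Each partition has $O(\gamma^{-d})$ classes, and the classes whose polytopes are crossed by any one hyperplane contain $O(\gamma m)$ points.
Split each class of the common refinement into blocks of size $b$, and discard the remainders.
This discards $O(\gamma^{-2d}b)=O(\gamma m)$ points.

Draw $x^1,\dots,x^d$ independently and uniformly from $U$.
With probability $1-O(\gamma)$, they are distinct and none is discarded.
Let $F_i$ be the block of $x^i$, and let $\Pi_i\subset\R^{d-1}$ be the polytope of $\bar x^i$ in the second partition.

Let $\phi(z_1,\dots,z_d)$ be the determinant with rows $(1,z_i)$.
It is affine in each argument.
For each $i$, consider the functions
\[
z\mapsto\phi(z_1,\dots,z_{i-1},z,\bar x^{i+1},\dots,\bar x^d),
\]
where $z_l$ ranges over the vertices of $\Pi_l$.
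There are $O(1)$ of them, and they do not depend on $x^i$.
So with probability $1-O(\gamma)$, for every $i$, none of the nonconstant ones has a zero set that crosses $\Pi_i$.

Suppose that this holds and, by symmetry, that $\phi(\bar x^1,\dots,\bar x^d)>0$.
If one of the functions above is nonnegative at $\bar x^i$, it is nonnegative on the closure of $\Pi_i$.
By induction on $i$, $\phi$ is nonnegative at every tuple of vertices.
It is positive at one of them, since $\phi(\bar x^1,\dots,\bar x^d)$ is an average of these values.
Every point of $\Pi_i$ is a convex combination of its vertices with all weights positive.
Hence $\phi>0$ on $\Pi_1\times\dots\times\Pi_d$, and the tuple of blocks is separated.

Given that no $x^i$ is discarded, the blocks $F_i$ are independent and uniform.
By the first partition, a fixed hyperplane cuts a fraction $O(\gamma)$ of the blocks.
There are at most $b^d$ candidate vertices for $N_{ij}$, and they do not depend on $F_j$.
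Thus $\mathbb{E}N_{ij}=O(\gamma b^d)$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Variation in Rank Coordinates}

Let $G=\{0,\dots,b-1\}^d$.
A \emph{$j$-column} of $G$ is obtained by fixing all coordinates except the $j$-th.
A \emph{$j$-edge} is a pair $\{r,r+e_j\}\subseteq G$.

\begin{lemma}
\label{lem:grid}
Let $(F_1,\dots,F_d)$ be regular.
For each $r\in G$, there is a unique vertex $f_r$ that passes through one point of each $F_i$ and has exactly $r_i$ points of $F_i$ below it.
Let $B(r)$ be the set of pool points below $f_r$, and let $A_i(r)=B(r)\cap F_i$.
Then the sets $A_j(r)$ are nested along each $j$-column, and
\begin{align}
\sum_{j\text{-edges}}|A_i(r)\,\triangle\,A_i(r+e_j)|&\le4\sqrt\gamma\,b^d\qquad(i\ne j),\label{eq:cross}\\
\sum_{j\text{-edges}}|B(r)\,\triangle\,B(r+e_j)|&=O(mb^{d-1}).\label{eq:total}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Existence and uniqueness.}
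Fix $r$.
Let $q_i(f)$ be the $(r_i+1)$-th smallest of the numbers $x_d-f(\bar x)$, $x\in F_i$.
For affine $f$ and $f'$, the difference $q_i(f)-q_i(f')$ lies between the minimum and the maximum of $f'-f$ on $\bar F_i$.
Therefore
\begin{equation}
q_i(f)-q_i(f')=(f'-f)(z_i)\quad\text{for some }z_i\in\conv\bar F_i.
\label{eq:mean}
\end{equation}
By separation and compactness, $\|q(f)-q(f')\|$ is at least a fixed positive multiple of the distance between $f$ and $f'$.
So $q:\R^d\to\R^d$ is continuous and injective, with closed image.
The image is also open by invariance of domain, and hence $q$ is a homeomorphism.

Put $f_r=q^{-1}(0)$.
It passes through a point of each $F_i$ and, by general position, through no other pool point.
It therefore has exactly $r_i$ points of $F_i$ below it.
Any vertex with these properties satisfies $q=0$, which gives uniqueness.

\textbf{Nesting.}
The set $\Gamma=\{f:q_l(f)=0\text{ for all }l\ne j\}$ is a curve parametrized by $q_j$.
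It depends only on the $j$-column of $r$, and it contains $f_{r'}$ for every $r'$ in that column.
For distinct $f,f'\in\Gamma$, \eqref{eq:mean} shows that $f'-f$ has a zero in $\conv\bar F_l$ for each $l\ne j$.
By separation, it has no zero in $\conv\bar F_j$, and by \eqref{eq:mean} its sign there is that of $q_j(f)-q_j(f')$.
Thus, as $q_j$ decreases along $\Gamma$, the value of $f$ strictly increases at every point of $\bar F_j$.
This proves the nesting.

It also shows that the vertices $f_{r'}$ occur along $\Gamma$ in the order of $r'_j$.
So the $j$-edges of the column correspond to arcs of $\Gamma$ with disjoint interiors.
Every $f$ in the interior of the arc from $f_r$ to $f_{r+e_j}$ cuts $F_j$: the point of $F_j$ on $f_r$ is below $f$, and the one on $f_{r+e_j}$ is above it.

\textbf{Counting changes.}
Let $i\ne j$ and $x\in A_i(r)\triangle A_i(r+e_j)$.
The functions on the closed arc that pass through $x$ form a nonempty closed proper subset of it.
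One of them, say $f$, is a limit of functions on the arc that miss $x$.
Each of those passes through another point of $F_i$, because $q_i=0$ on $\Gamma$.
Hence $f$ passes through two points of $F_i$.
It also passes through a point of each $F_l$ with $l\notin\{i,j\}$.
These are $d$ points, so $f$ passes through no point of $F_j$.
It is therefore interior to the arc, cuts $F_j$, and is counted by $N_{ij}$.

Given $f$, there are two choices for $x$ and at most two for $r_i$.
The other coordinates $r_l$ with $l\ne j$ are determined by $f$, and then so is the arc.
Thus the left side of \eqref{eq:cross} is at most $4N_{ij}$.

Next let $x\in B(r)\triangle B(r+e_j)$ lie in none of the $F_l$.
Some $f$ in the interior of the arc passes through $x$ and through one point of each $F_l$ with $l\ne j$.
These $d$ points determine $f$, the column and the arc.
So there are at most $mb^{d-1}$ such pairs of a point and an edge.
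Finally, each $j$-edge changes exactly one point of $F_j$.
Adding the three contributions gives \eqref{eq:total}.
\end{proof}

\subsection{From Average to Pointwise Bounds}

\begin{lemma}
\label{lem:lip}
Let $1\le e\le d$, and let $\psi$ map $\{0,\dots,b-1\}^e$ to a metric space.
Let $V$ be the sum of $\operatorname{dist}(\psi(z),\psi(z'))$ over all edges $\{z,z'\}$ of the grid.
For every $\lambda>0$, one can delete $O(V/\lambda)$ grid points so that $\operatorname{dist}(\psi(z),\psi(z'))\le\lambda\|z-z'\|$ for all remaining $z,z'$.
\end{lemma}

\begin{proof}
Let $w(z)$ be the sum of the distances over the edges at $z$, so that $\sum_zw(z)=2V$.
For an integer $\rho\ge0$, let $Q(z,\rho)$ be the box of grid points within distance $\rho$ of $z$.
Its size is $\Theta(\min\{\rho+1,b\}^e)$.
Let $w^*(z)$ be the largest average of $w$ over the boxes $Q(z,\rho)$.
The Vitali covering lemma gives the maximal inequality
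\begin{equation}
|\{z:w^*(z)>\theta\}|=O\Big(\sum_zw(z)/\theta\Big)\qquad(\theta>0),
\label{eq:max}
\end{equation}
which holds for any nonnegative function $w$.

Join two independent uniform points of $Q(z,\rho)$ by changing one coordinate at a time.
Each segment of this path lies in a uniformly random column of the box in its direction.
So the expected distance between their images is at most $e(2\rho+1)w^*(z)$.

Let $\alpha(z,\rho)$ be the average of $\operatorname{dist}(\psi(z),\psi(z''))$ over $z''\in Q(z,\rho)$.
For $\rho\ge1$, apply the triangle inequality through a uniform point of $Q(z,\lfloor\rho/2\rfloor)$, which fills a constant fraction of $Q(z,\rho)$.
This gives $\alpha(z,\rho)\le\alpha(z,\lfloor\rho/2\rfloor)+O(\rho w^*(z))$.
Since $\alpha(z,0)=0$, we obtain $\alpha(z,\rho)=O(\rho w^*(z))$.

If $\|z-z'\|=\rho\ge1$, averaging the triangle inequality over $Q(z',\rho)\subseteq Q(z,2\rho)$ gives
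\[
\operatorname{dist}(\psi(z),\psi(z'))\le O(\alpha(z,2\rho))+\alpha(z',\rho)=O\big(\rho\,(w^*(z)+w^*(z'))\big).
\]
Delete the points where $w^*$ exceeds a small constant multiple of $\lambda$, and use \eqref{eq:max}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:charts}}

\begin{proof}
Fix a regular tuple, and put $\kappa=\gamma^{1/8}\le1/3$.
We measure the distance between sets by the size of their symmetric difference.

First apply Lemma~\ref{lem:lip} to $B$, with $\lambda_0=m/(b\sqrt\gamma)$.
By \eqref{eq:total}, it deletes $O(\sqrt\gamma\,b^d)$ points of $G$.

Next, for each $i$ and $\tau$, apply Lemma~\ref{lem:lip} to $A_i$ on the slice $\{r:r_i=\tau\}$, with $\lambda=\gamma^{1/4}$.
Call the points that it would delete \emph{$i$-rough}.
Summing over the slices and using \eqref{eq:cross}, there are $O(\gamma^{1/4}b^d)$ such points.
Delete $r$ if, for some $i$ and some integer $\rho\ge0$, its $i$-column contains more than $\kappa\rho$ points that are $i$-rough and within distance $\rho$ of $r$.
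By \eqref{eq:max} in each column, applied to the indicator of the rough points with $\theta=\kappa/3$, this deletes $O(\kappa b^d)$ points.

For each sign $\sigma$, form a chart from the labelings $h_{f_r,\sigma}$ with $r$ retained, giving $h_{f_r,\sigma}$ the coordinates $r$.
Write $r[\tau]$ for $r$ with its $i$-th coordinate replaced by $\tau$.
For $g=h_{f_{r'},\sigma}$, define the $g$-order of $F_i$ so that its first $\tau$ points form $A_i(r'[\tau])$.
This is possible by the nesting in Lemma~\ref{lem:grid}.

Let $r\ne r'$ be retained, with $\rho=\|r-r'\|$, $h=h_{f_r,\sigma}$ and $g=h_{f_{r'},\sigma}$.
Then $\Delta(g,h)\le\lambda_0\rho+2d\le(\lambda_0+2d)\rho$, which is (C1) once $K\ge\lambda_0+2d$.

For (C2), fix $i$ and consider the levels $\tau$ with $|\tau-r_i|\le\rho$.
They are within $2\rho$ of $r'_i$.
So at most $\kappa\rho$ of them make $r[\tau]$ $i$-rough, and at most $2\kappa\rho$ make $r'[\tau]$ $i$-rough.
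Since $3\kappa\rho\le\rho\le b-1$, at least $\lfloor3\kappa\rho\rfloor+1$ levels lie within $3\kappa\rho$ of $r_i$.
For one of them, neither point is $i$-rough.
Passing from $r$ to $r[\tau]$, then to $r'[\tau]$, and then to $r'[r_i]$, we get
\[
|A_i(r)\,\triangle\,A_i(r'[r_i])|\le3\kappa\rho+\gamma^{1/4}\rho+3\kappa\rho\le7\kappa\rho\le\eta\rho.
\]
The set of points of $F_i$ that $h$ labels $\sigma$ differs from $A_i(r)$ in at most the one point on $f_r$.
This proves (C2), and the last observation also covers $r=r'$.

Do this for all regular tuples and both signs.
If a labeling occurs more than once, keep one occurrence.
By Lemma~\ref{lem:blocks}, all but $O(\kappa m^d)$ vertices are retained in some tuple.
By Appendix~\ref{app:vertices}, the charts miss a fraction $O(\kappa+1/m)$ of $\cH(U)$, which is at most $\eta$ when $c_0$ is small.
There are at most $2(m/b)^d$ charts, and $m/b=O(\gamma^{-2d-1})$.
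Since $\eta\le1/2$, both this number and $\lambda_0+2d$ are at most $\eta^{-a}$ for a large enough $a=a(d)$.
\end{proof}

\section{Proof of Section~\ref{sec:analysis}}

\subsection{Properties of the Search}

\begin{lemma}
\label{lem:search}
Fix a target $H$, a phase $j$, a chart $\cC$ and a center $y$.
\begin{itemize}
\item[(a)] The search makes at most $dT(1+O(1/k))$ queries.
\item[(b)] For any fixed $Z\subseteq U$, it queries a point of $Z$ with probability $O(|Z|/s_j)$.
\item[(c)] If $H\in\cC$ and $\Delta(H,y)\le5u_{j-1}$, it locates $H$ with probability at least $1-\ell^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The initial radius is at most $20u_{j-1}+4\le60u_{j-1}\le2^Ts_j$.
A round divides the radius by $2^{k-2}$, and it is performed only if the radius is at least $2^ks_j$.
So there are at most $T/(k-2)$ rounds, and at most $dT/(k-2)+T/k^2+1$ trials.
Each trial makes at most $k+2+2\nu$ queries.
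The claim follows because $T\ge k^2$.

(b) Given the past, the integers drawn in a trial with bin width $w$ include the rank of a point of $Z$ with probability at most $(1+2\nu)|Z|/w$.
A round has at most $d\nu$ trials.
The widths of successive rounds decrease geometrically and are at least $s_j$.
Summing over the rounds proves the claim.

(c) We show that $\|r(g)-r(H)\|\le\rho$ is maintained with high probability.
An initial anchor exists because $H$ is a candidate.
Both $g$ and $H$ are within $5u_{j-1}$ of $y$, so the inequality holds at the start.

Suppose that it holds before a trial.
By (C2), there are at most $\eta\rho+1$ exceptional ranks, and
\[
\frac{\eta\rho+1}{w}\le\eta2^k+\frac1{s_j}\le2\sqrt\eta.
\]
The readings outside $\{0,\dots,b-1\}$ obey the threshold rule as well.
So with probability $1-O(\sqrt\eta)$, no integer drawn in the trial is exceptional.
In that case the binary search is correct, $|t-r_i(H)|\le w$, and $t$ is accepted.

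If instead $|t-r_i(H)|\ge2w$, then one of the two test windows lies entirely on the wrong side of $r_i(H)$.
Acceptance requires all $\nu$ draws from that window to be exceptional, which has probability at most $(2\sqrt\eta)^\nu=O(\ell^{-4})$.
As long as no such value is accepted, $H$ is a candidate for the next anchor, and the next anchor is within $4w$ of $H$.
So the inequality is maintained.

While it is maintained, each trial rejects with conditional probability $O(\sqrt\eta)$.
A run of $\nu$ rejections starting at a given trial thus has probability $O(\ell^{-4})$.
There are $O(T/k)$ trials, and $k\sqrt\eta\to0$.
By the Chernoff bound, more than $T/k^2$ rejections occur with probability at most $2^{-T/k^2}$.
The total probability of these failures is at most $\ell^{-2}$.
Otherwise the search ends with $\rho<2^ks_j$ and locates $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
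\label{app:main}

\begin{proof}
\textbf{Converse.}
Apply Theorem~\ref{thm:charts} with the constant $\eta=(1-\epsilon)/2$, so that $K=O(1)$.
If $M$ balls of radius $Dm$ cover a fraction $1-\epsilon$ of $\cH(U)$, they cover at least $\eta\binom md$ members of $\cG$.
Since $2Dm+3\le5m2^{-\ell}$, \eqref{eq:ball} gives
\[
MK(5m2^{-\ell})^d\ge\eta\binom md.
\]
Thus $\log_2M\ge d\ell-O(1)$.
The middle inequality of \eqref{eq:main} is \eqref{eq:trivial}.

\textbf{Number of queries.}
We now use the parameters of Section~\ref{sec:procedures}.
Each search either completes a phase or removes a chart, so there are at most $L+K$ searches.
There are at most $L\Lambda\le\sqrt\ell$ duels.
By Lemma~\ref{lem:search}(a), the number of queries is always at most
\[
(L+K)\,dT\,(1+O(1/k))+O(\sqrt\ell\log\ell)=d\ell+O(\ell/\log\ell).
\]

\textbf{Correctness.}
The target lies in $\cG$ with probability at least $1-\eta$.
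For $H\in\cG$, fix $H_j\in\cN(u_j)$ with $\Delta(H,H_j)\le u_j$.
Consider the following events.
\begin{itemize}
\item[(E1)] A search in some phase $j$ queries a point on which $H$ and $H_j$ differ.
\item[(E2)] A duel in some phase $j$ deletes $H_j$.
\item[(E3)] In some phase $j$, a search in the chart of $H$, from a center within $5u_{j-1}$ of $H$, fails to locate $H$.
\item[(E4)] A search in the chart of $H$ locates $H$ but leaves $|Y|>\Lambda$.
\end{itemize}
Suppose that none of them occurs.
We show by induction that after phase $j$ the chart of $H$ is still listed, $y\in\cN(u_j)$, and $\Delta(H,y)\le5u_j$.
This is clear for $j=0$.

In phase $j$, the chart of $H$ is not removed, because (E3) and (E4) do not occur.
So some search, possibly in another chart, leaves $|Y|\le\Lambda$.
The labeling $H_j$ is within $6u_{j-1}$ of the old center, and it agrees with the queried labels because (E1) does not occur.
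Hence $H_j\in Y$, and it survives the duels.
The new center is within $4u_j$ of $H_j$, and so within $5u_j$ of $H$.
This completes the induction.

The output is therefore within $5u_L=\max\{Dm,1\}/2$ of $H$.
Distances are integers, so its distance from $H$ is at most $Dm$.

\textbf{Probability of (E1)--(E3).}
By Lemma~\ref{lem:search}(b), (E1) has probability $O((L+K)/K^3)=O(\eta)$.
In a duel involving $H_j$, this labeling is wrong on less than a quarter of the set from which the queries are drawn.
By Hoeffding's inequality, it is deleted with probability at most $\ell^{-3}$.
So (E2) has probability at most $\ell^{-2}$.
By Lemma~\ref{lem:search}(c), (E3) has probability at most $L\ell^{-2}$.

\textbf{Probability of (E4).}
Give each pair of a phase and a chart its own random string, and fix all these strings.
For a phase $j$, a chart $\cC$ and a center $y\in\cN(u_{j-1})$, the search is then a deterministic decision tree.
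Each labeling is consistent with exactly one of its leaves.
By \eqref{eq:net}, the number of leaves with $|Y|>\Lambda$ is
\[
O\big(K^{d+1}(u_{j-1}/u_j)^d/\Lambda\big).
\]
A leaf determines the last anchor.
So at most $(2^{k+1}s_j+1)^d=O((K^4u_j)^d)$ members of $\cC$ are located at any one leaf.

There are at most $K$ charts and, by \eqref{eq:net} with $S=m$, there are $O(K^{d+1}(m/u_{j-1})^d)$ centers.
Multiplying these four bounds, the number of targets for which (E4) can occur in phase $j$ is
\[
O\big(K^{6d+3}m^d/\Lambda\big)=O(m^d/K^3).
\]
The target is uniform and independent of the strings.
Hence (E4) has probability $O(L/K^3)=O(\eta)$.

The total excess probability is $O(\eta)=O(\ell^{-c})$, which is at most $\epsilon$ for large $\ell$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}
\label{app:exact}

\begin{proof}
Run the learner with $D=0$, using a random string for which it is wrong on a fraction $O(\ell^{-c})$ of the targets.
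Let $\widehat H\in\cH(U)$ be its output.

Call $x\in U$ \emph{essential} for a labeling if flipping the label of $x$ alone gives another member of $\cH(U)$.
The affine functionals that induce $\widehat H$ form an open polyhedral cone in $\R^{d+1}$, whose facets correspond to the essential points.
So $\widehat H$ is the only linear labeling with its labels on those points.
Query them, and output $\widehat H$ if all answers agree with it.
Otherwise query the whole pool.
This strategy is always correct.

The class $\cH(U)$ has VC dimension at most $d+1$.
The one-inclusion graph of such a class has at most $d+1$ times as many edges as vertices \cite{haussler1995}.
So a labeling has at most $2(d+1)$ essential points on average, and all but a fraction $O(\ell^{-1/2})$ of the labelings have at most $\sqrt\ell$.
The claim follows from Theorem~\ref{thm:main}, since $\ell=\log_2m$ and $\log_2|\cH(U)|=d\ell+O(1)$.
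\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
\label{app:gen}

\begin{proof}
Put $\delta=D/\log_2^2(1/D)$ and let $m\ge D^{-(d+2)}$.
All $o(1)$ terms are as $D\to0$, uniformly in $\mu$ and $m$.
The pool is almost surely in general position.

\textbf{Coupling.}
A class of VC dimension $d+1$ has packing numbers $O(\delta^{-(d+1)})$ under every distribution \cite{haussler1995}.
So we can partition the linear classifiers into $N=O(\delta^{-(d+1)})$ measurable parts, each of $\mu$-diameter at most $\delta$.
Let $\pi$ be the distribution of the part containing $H^*$.

Given $U$, let $H'$ be a uniformly oriented hyperplane through a uniform $d$-subset of $U$, and let $\widehat\pi$ be the distribution of its part.
For each part $p$, $\widehat\pi(p)$ is a U-statistic of order $d$ with a kernel in $[0,1]$ and mean $\pi(p)$.
Its variance is therefore at most $d\pi(p)/m$.
By the Cauchy--Schwarz inequality, the expected total variation distance between $\pi$ and $\widehat\pi$ is at most $\sqrt{dN/m}=o(1)$.
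Hence we can couple $H^*$ and $H'$, given $U$, so that they lie in the same part with probability $1-o(1)$.

By uniform convergence for VC classes and $m^{-1/2}=o(\delta)$, with probability $1-o(1)$ the empirical and true disagreement of every pair of linear classifiers differ by at most $\delta$.
Let $H=h_{f,\sigma}$ be the labeling attached to $H'$ in Appendix~\ref{app:vertices}.
With probability $1-o(1)$,
\begin{equation}
\Delta(H,H^*|_U)\le2\delta m+d\le3\delta m.
\label{eq:couple}
\end{equation}
Each labeling equals $h_{f,\sigma}$ for at most two pairs $(f,\sigma)$.
So the distribution of $H$ given $U$ is at most $O(1)$ times the uniform distribution on $\cH(U)$.

\textbf{Part (i).}
Run the learner with distortion $D/2$, and output any linear classifier that realizes its answer.
On target $H$, it succeeds with probability $1-o(1)$ by Theorem~\ref{thm:main}.

Consider a set $Z\subseteq U$ that is independent of the learner's randomness.
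Each query of a duel falls in $Z$ with probability at most $|Z|/(4u_L)$.
Together with Lemma~\ref{lem:search}(b), this shows that the run queries $Z$ with probability $O(|Z|\log(1/D)/(Dm))$.
Take $Z$ to be the set on which $H$ and $H^*$ differ.
By \eqref{eq:couple}, the runs on $H$ and on $H^*$ coincide with probability $1-o(1)$.
The output then has empirical error at most $D/2+3\delta$ and true error at most $D/2+4\delta\le D$.

\textbf{Part (ii).}
Fix a pool and a random string for which the given learner succeeds with probability at least $1-\epsilon$.
With $n$ labels, it has at most $2^n$ outputs.
Replace each output that is within $D$ of some linear classifier by such a classifier, and drop the others.
We obtain at most $2^n$ linear classifiers, and with probability at least $1-\epsilon$ one of them is within $2D$ of $H^*$.

Now apply the coupling to a fresh auxiliary pool of size $m\ge D^{-(d+2)}$.
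With probability at least $(1-\epsilon)/2$, the labeling $H$ is within Hamming distance $3Dm$ of one of these classifiers.
So for some pool $U$ in general position, $2^n$ balls of radius $3Dm$ cover a fraction of $\cH(U)$ that is bounded below in terms of $d$ and $\epsilon$.
The first inequality of \eqref{eq:main} gives $n\ge d\log_2(1/(3D))-O(1)$.
\end{proof}

\end{document}
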